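\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\O{\Omega}
\def\cT{\mathcal{T}}
\def\cI{\mathcal{I}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Sharp Error Estimates for the Optimal State in Control-Constrained Dirichlet Boundary Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This article studies the convergence of the optimal state in box-constrained $L_2$ Dirichlet boundary control of the Laplace equation. The domain is a convex polygon, the meshes are quasi-uniform, the target is H\"older continuous, and zero lies strictly between the bounds. We treat Crouzeix-Raviart elements with piecewise constant controls and two standard conforming methods. If all angles of the polygon are less than $2\pi/3$, then for an open and dense set of targets the state converges with order $3/2$ in $L_2$ and with every order below $2$ in $L_1$. For arbitrary targets the $L_2$ bound has one more term, which measures the set where strict complementarity almost fails. This term is attained on explicit meshes whenever the target is Lipschitz and differs from the optimal control on the contact set. In particular, the order can be exactly one for a smooth target on a rectangle.
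\end{abstract}

\section{Introduction}

Let $\O\subset\mathbb R^2$ be a bounded convex polygon with boundary $\Gamma$ and largest interior angle $\omega$, and put $\lambda=\pi/\omega>1$. Given $\alpha>0$, real numbers $u_a<0<u_b$ and a target $y_d$, we study the problem
\begin{equation}\label{problem}
\min_{u\in U_{ad}}\ \frac12\int_\O|y-y_d|^2\,dx+\frac\alpha2\int_\Gamma|u|^2\,ds,
\qquad U_{ad}=\{u\in L_2(\Gamma):u_a\le u\le u_b\},
\end{equation}
where $-\Delta y=0$ in $\O$ and $y=u$ on $\Gamma$. The state $y=Su\in L_2(\O)$ is understood in the ultra weak sense,
\begin{equation}\label{ultra}
(y,\Delta\phi)=\langle u,\partial_n\phi\rangle\qquad\forall\,\phi\in H^2(\O)\cap H^1_0(\O),
\end{equation}
with $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ the inner products of $L_2(\O)$ and $L_2(\Gamma)$. The operator $S$ gains half a derivative. One therefore expects the optimal state $\bar y$ to be approximated better than the optimal control $\bar u$, by half an order. We ask whether this gain survives the control constraints.

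For continuous linear elements, Casas and Raymond \cite{CR} proved every order below $\min\{1,\lambda/2\}$ for control and state. May, Rannacher and Vexler \cite{MRV} gained half an order for the state by duality, in the absence of constraints. Apel, Mateos, Pfefferer and R\"osch \cite{AMPR} obtained every order below $\min\{1,\lambda-1/2\}$ for both variables in the constrained problem on quasi-uniform meshes, and higher orders on superconvergence meshes. They remark that the duality argument appears to be limited to unconstrained problems. The estimates of Pfefferer and Vexler \cite{PV} for convex polyhedra are also of order at most one. Recent computations with constraints show better rates than the accompanying theory \cite{BHY}. We know of no state estimate of order greater than one for \eqref{problem} with linear elements on general quasi-uniform meshes.

Our starting point is the article of Chowdhury and Shallu \cite{CS}. They combine Crouzeix-Raviart states with piecewise constant controls, state an estimate of order $1/2-\varepsilon$ for the control, and stress that the discrete projection onto the admissible set acts edge by edge. This locality allows one to follow what the projection does to the error of the discrete normal derivative. That error has size $h$, but it oscillates on the scale of the mesh. Where the projection is affine, the oscillation is preserved and $S$ damps it. Where the projection cuts off one side of the oscillation, a bias of size $h$ remains.

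To state the results, let $p$ be the adjoint state and $w=\alpha^{-1}\partial_np$, so that $\bar u$ is the truncation of $w$ to $[u_a,u_b]$. Define
\begin{equation}\label{Sigma}
\Sigma_t=\{x\in\Gamma:\dist(w(x),\{u_a,u_b\})\le t\},\qquad
\Theta(t)=\|1_{\Sigma_t}\|_{H^{-1/2}(\Gamma)}.
\end{equation}
We call $\Sigma_0$ the contact set. Strict complementarity means $|\Sigma_0|=0$. Let
\begin{equation}\label{sigma}
\sigma=3/2\ \text{ if }\omega<2\pi/3,\qquad \sigma\in(1,\lambda)\text{ arbitrary otherwise}.
\end{equation}
Suppose that $y_d$ is H\"older continuous and that the meshes are shape regular and quasi-uniform. The following statements hold for the method of \cite{CS}, for that of \cite{CR}, and for the variational discretization of \cite{DGH}.
\begin{itemize}
\item Theorem \ref{thm:L2} shows, with no assumption on the active set, that
\[
\|\bar y-\bar y_h\|_{L_2(\O)}\le C\big(h^\sigma+h\,\Theta(Ch)\big).
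\]
The order is thus at least one on every convex polygon.
\item If $|\Sigma_t|\le Ct^\kappa$ with $0<\kappa\le1$, Theorem \ref{thm:L1} gives every order below $\min\{1+\kappa,2\lambda-1\}$ for the state in $L_1(\O)$ and for the adjoint state in $L_2(\O)$.
\item By Theorem \ref{thm:generic}, this condition holds with $\kappa=1$ on an open and dense set of targets in $C^{0,\gamma}(\bar\O)$, for $0<\gamma<\min\{1,\lambda-1\}$. For these targets the $L_2$ order is $\sigma$.
\item Theorem \ref{thm:lower} gives the lower bound $ch\,\Theta(ch)-Ch^s$, for every $s<\min\{3/2,\lambda\}$, if $y_d$ is Lipschitz and $y_d\ne\bar u$ on $\Sigma_0$. It holds on meshes obtained from any quasi-uniform family by a fixed subdivision of the boundary triangles.
\end{itemize}
So the gain of half an order holds generically and fails in general. We do not claim that the angle-dependent exponents are optimal.

Several ideas are taken from earlier work. Measure conditions on the set near the kinks underlie the superconvergence theory of Meyer and R\"osch \cite{MR} for distributed control. Level set conditions like ours are used for bang-bang controls in \cite{DH}. Lemma \ref{lem:cea} is in the spirit of the reduced optimality systems of \cite{GKVW}, and Lemma \ref{lem:bump} uses weighted norms as in \cite{RS}. Error estimates for the conforming discrete normal derivative, also in negative norms, are found in \cite{AMPR,W}. Here we need local cancellation estimates, which survive multiplication by a steep cutoff of the inactive set.

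Section 2 treats the continuous problem and Section 3 the three discretizations. Section 4 analyses the discrete normal derivative and the discrete projection. The upper bounds are proved in Section 5 and the lower bounds in Section 6.

\section{Continuous Problem}

Throughout, $y_d\in C^{0,\gamma}(\bar\O)$ for some $\gamma\in(0,1)$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may depend on the data, on fixed exponents and on the regularity constants of the meshes, but not on $h$.

Using arc length, we regard functions on $\Gamma$ as periodic functions of one variable. The norm of the periodic Sobolev space $H^s(\Gamma)$ is $\|\cdot\|_s$, and $\|\cdot\|$ is the norm of $L_2(\O)$. Since $\|\,|\varphi|\,\|_{1/2}\lesssim\|\varphi\|_{1/2}$,
\begin{equation}\label{monotone}
|v|\le V\quad\Longrightarrow\quad\|v\|_{-1/2}\lesssim\|V\|_{-1/2}.
\end{equation}
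For measurable $E\subset\Gamma$, splitting the Fourier series of $1_E$ at the frequency $1/|E|$ gives
\begin{equation}\label{indicator}
|E|\lesssim\|1_E\|_{-1/2}\lesssim|E|\log^{1/2}(2+1/|E|).
\end{equation}
The upper bound is attained, up to a constant, when $E$ is an arc.

For $g\in L_2(\O)$ let $z_g\in H^1_0(\O)$ solve $-\Delta z_g=g$. By the regularity theory for convex polygons \cite{Dauge,Grisvard} and \cite[Lemma A.2]{CMR}, there are $\theta\in(0,1/2)$ and $q_0>2$ with
\begin{equation}\label{shift}
\|z_g\|_{H^2(\O)}+\|\partial_nz_g\|_{1/2}\lesssim\|g\|,\quad
\|z_g\|_{H^{2+\theta}(\O)}\lesssim\|g\|_{H^\theta(\O)},\quad
\|z_g\|_{W^{2,q_0}(\O)}\lesssim\|g\|_{L_{q_0}(\O)}.
\end{equation}
Equation \eqref{ultra} says that $S^*g=-\partial_nz_g$. Together with the trace theorem for polygons \cite{Grisvard}, this gives
\begin{equation}\label{Sbounds}
\|Sv\|\lesssim\|v\|_{-1/2},\qquad\|Sv\|_{H^2(\O)}\lesssim\|v\|_{3/2}.
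\end{equation}
If $\varphi\in H^{1/2}(\Gamma)$ vanishes in a fixed neighbourhood of the corners, it is the normal derivative of a function in $H^2(\O)\cap H_0^1(\O)$ of norm $\lesssim\|\varphi\|_{1/2}$. For such $\varphi$,
\begin{equation}\label{Slower}
|\langle v,\varphi\rangle|\lesssim\|Sv\|\,\|\varphi\|_{1/2}.
\end{equation}
By the maximum principle and half-plane barriers, $S$ is also bounded from $L_\infty(\Gamma)$ to $L_\infty(\O)$, and from $C^{0,\delta}(\Gamma)$ to $C^{0,\delta}(\bar\O)$ for $0<\delta<1$.

\subsection{Optimality System}

Let $P(t)=\min\{u_b,\max\{u_a,t\}\}$. Problem \eqref{problem} is strongly convex, and its unique solution is characterized by
\begin{equation}\label{kkt}
\bar y=S\bar u,\qquad f=\bar y-y_d,\qquad p=z_f,\qquad w=-\alpha^{-1}S^*f,\qquad\bar u=P(w).
\end{equation}

\subsection{Regularity of the Optimal Control}

Let $d(x)$ be the distance from $x$ to the set of corners. Fix $0<\beta<\min\{1,\lambda-1\}$ with $\beta\ne1/2$, and put
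\[
N_q(g)=\|d^{1-\beta}\nabla^2z_g\|_{L_q(\O)}.
\]

\begin{lemma}\label{lem:weighted}
We have $N_q(g)\lesssim\|g\|_{L_\infty(\O)}$ for $2\le q<\infty$, and $N_\infty(g)\lesssim\|g\|_{C^{0,\delta}(\bar\O)}$ for $0<\delta<1$.
\end{lemma}
\begin{proof}
Use polar coordinates $(r,\vartheta)$ at a corner, with $\vartheta=0$ on the bisector, and let $1+\beta<\lambda'<\lambda$. On $\O$ the function $r^{1+\beta}\cos(\lambda'\vartheta)$ is comparable to $r^{1+\beta}$, and its negative Laplacian has a positive lower bound. Hence $|z_g|\lesssim d^{1+\beta}\|g\|_{L_\infty(\O)}$. Now apply the scaled local $W^{2,q}$ and Schauder estimates on the dyadic sets $\{R\le d\le2R\}$, and sum over $R$ if $q<\infty$.
\end{proof}

Put $\Gamma_*=\{x\in\Gamma:|w(x)|\ge\frac14\min\{-u_a,u_b\}\}$. For small $t$ this set contains a fixed neighbourhood of $\Sigma_t$.

\begin{lemma}\label{lem:w}
We have $N_\infty(f)<\infty$. The function $w$ is continuous, vanishes at the corners, satisfies $|w'|\lesssim d^{\beta-1}$, and is of class $C^{1,\gamma}$ away from the corners, in particular near $\Gamma_*$. For small $t>0$ and all $0<\tau\le1$,
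\begin{equation}\label{variation}
\int_{\Sigma_t}|w'|\,ds\lesssim\tau|\Sigma_t|+t\,\tau^{-1/\gamma}.
\end{equation}
\end{lemma}
\begin{proof}
Since $f$ is bounded, $\nabla p$ is H\"older continuous by \eqref{shift}. It vanishes at the corners because $p=0$ on $\Gamma$. Thus $w$, $\bar u$, $\bar y$ and $f$ are H\"older continuous, and Lemma \ref{lem:weighted} applies. Away from the corners $\bar u$ is therefore Lipschitz, so there $f\in C^{0,\gamma}$ and $p\in C^{2,\gamma}$.

Cover $\Gamma_*$ by $O(\tau^{-1/\gamma})$ nonoverlapping arcs, on each of which $w'$ varies by at most $\tau$. If $w'$ has a zero on such an arc, then $|w'|\le\tau$ there. Otherwise $w$ is monotone on it, and the arc contributes at most $4t$ to the integral.
\end{proof}

\begin{theorem}\label{thm:generic}
Let $0<\gamma<\min\{1,\lambda-1\}$. The targets for which $w'\ne0$ on $\Sigma_0$ form an open and dense subset of $C^{0,\gamma}(\bar\O)$. For these targets $|\Sigma_t|\lesssim t$.
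\end{theorem}
\begin{proof}
Choose $\beta>\gamma$. If a sequence of targets converges in $C^{0,\gamma}(\bar\O)$, the associated functions $w$ converge in $L_2(\Gamma)$ by strong convexity. The bounds of Lemma \ref{lem:w} are uniform along the sequence. So the convergence is uniform on $\Gamma$, and holds in $C^1$ away from the corners. This proves openness.

For small $\tau$ put $u_\tau=P((1+\tau)w)$ and $y_d^\tau=Su_\tau-(1+\tau)f$. By \eqref{kkt}, $u_\tau$ is optimal for the target $y_d^\tau$, with $w$ replaced by $(1+\tau)w$. As $\tau\to0$, the functions $u_\tau$ tend to $\bar u$ uniformly and stay bounded in $C^{0,\beta}(\Gamma)$. Hence $y_d^\tau\to y_d$ in $C^{0,\gamma}(\bar\O)$. By Sard's theorem, $u_a/(1+\tau)$ and $u_b/(1+\tau)$ are regular values of $w$ for almost every $\tau$. This proves density. The last assertion follows from the inverse function theorem and compactness.
\end{proof}

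\section{Discretization}
\subsection{Preliminaries}

Let $\cT_h$ be a shape regular, quasi-uniform family of triangulations of $\O$ with maximal diameter $h$. We always take $h$ sufficiently small. We consider three methods.
\begin{itemize}
\item[(CR)] $V_h$ is the Crouzeix-Raviart space, $U_h$ consists of the functions on $\Gamma$ that are constant on each boundary edge, and $U_{h,ad}=U_h\cap U_{ad}$; see \cite{CS}.
\item[(P1)] $V_h$ is the continuous piecewise linear space, $U_h$ is its trace space, and $U_{h,ad}=U_h\cap U_{ad}$; see \cite{CR}.
\item[(VD)] $V_h$ and $U_h$ are as in (P1), and $U_{h,ad}=U_{ad}$; see \cite{DGH}.
\end{itemize}
The nodes are the edge midpoints for (CR) and the vertices otherwise. We use the following notation.
\begin{itemize}
\item $V_h^0$ is the subspace of $V_h$ with zero values at the boundary nodes.
\item $\nabla_h$ is the elementwise gradient, and $a_{pw}(v,\phi)=(\nabla_hv,\nabla_h\phi)$.
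\item $I_h:H^2(\O)\to V_h$ preserves edge means for (CR) and vertex values otherwise.
\item $Q_h$ is the $L_2(\Gamma)$ projection onto $U_h$.
\item $\cI$ is continuous piecewise linear interpolation at the vertices on $\Gamma$.
\item $\{\phi_i\}$ is the nodal basis of $U_h$, with nodes $x_i$.
\end{itemize}
Put $B_{ij}=\langle\phi_i,\phi_j\rangle/\|\phi_i\|_0^2$ for $i\ne j$, and $B_{ii}=0$. For (CR) we have $B=0$. Otherwise $B$ is nonnegative, couples only neighbouring nodes, and has row sums $1/2$. If $v_h\in U_h$ has the nodal vector $\mathbf v$, then $(I+B)\mathbf v=\mathbf b$ with $\mathbf b_i=\langle v_h,\phi_i\rangle/\|\phi_i\|_0^2$. Thus, componentwise,
\begin{equation}\label{mass}
|\mathbf v|\le\sum_{k\ge0}B^k|\mathbf b|.
\end{equation}

We recall the standard nonconforming consistency estimate \cite[Section 10.3]{BS}. Let $z\in H^2(\O)$. Let $\phi$ be piecewise $H^1$, with jumps of mean zero on interior edges and traces of mean zero on boundary edges. Then
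\begin{equation}\label{consistency}
|a_{pw}(z,\phi)+(\Delta z,\phi)|\lesssim h\sum_{T\in\cT_h}\|\nabla^2z\|_{L_2(T)}\|\nabla\phi\|_{L_2(T)}.
\end{equation}

For $v\in L_2(\Gamma)$, the discrete state $S_hv\in V_h$ agrees with $Q_hv$ at the boundary nodes and satisfies $a_{pw}(S_hv,\phi)=0$ for all $\phi\in V_h^0$. Since $S_h=S_hQ_h$, the adjoint $S_h^*$ maps $L_2(\O)$ into $U_h$. For both elements the classical Aubin-Nitsche estimate reads
\begin{equation}\label{AN}
\|(S-S_h)v\|\lesssim h^2\|Sv\|_{H^2(\O)}\lesssim h^2\|v\|_{3/2}.
\end{equation}

\begin{lemma}\label{lem:basic}
The following estimates hold:
\[
\|(S-S_h)v\|\lesssim h^{1/2}\|v\|_0,\qquad
\|(S-S_h)v\|\lesssim h^{3/2}\|v\|_1,\qquad
\|S_h^*g\|_{L_\infty(\Gamma)}\lesssim|\log h|^{1/2}\|g\|.
\]
\end{lemma}
\begin{proof}
Let $\tilde v$ be a sum of scaled smooth bubbles, compactly supported in the boundary edges, with the same moments of degree at most one as $v$ on each edge. Then $S_h\tilde v=S_hv$, $\|\tilde v\|_{3/2}\lesssim h^{-3/2}\|v\|_0$ and $\|v-\tilde v\|_{-1/2}\lesssim h^{1/2}\|v\|_0$. The first estimate follows from \eqref{Sbounds} and \eqref{AN}. For the second, mollify $v$ at scale $h$, and apply \eqref{AN} to the mollified function and the first estimate to the rest. Finally, $\|S_h\phi_i\|\lesssim\|\phi_i\|_{-1/2}+h\lesssim h|\log h|^{1/2}$, so \eqref{mass} gives the third estimate.
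\end{proof}

\subsection{Discrete Control Problem}

The discrete control $\bar u_h$ minimizes $\frac12\|S_hu-y_d\|^2+\frac\alpha2\|u\|_0^2$ over $U_{h,ad}$. Let $\Pi_h$ be the $L_2(\Gamma)$ projection onto this convex set. The optimality system is
\begin{equation}\label{dkkt}
\bar y_h=S_h\bar u_h,\qquad w_h=-\alpha^{-1}S_h^*(\bar y_h-y_d),\qquad\bar u_h=\Pi_hw_h.
\end{equation}
For (CR) and (VD) we have $\Pi_hv_h=P(v_h)$ for all $v_h\in U_h$. The discrete adjoint state $p_h\in V_h^0$ solves $a_{pw}(p_h,\phi)=(\bar y_h-y_d,\phi)$ for all $\phi\in V_h^0$.

\begin{remark}
For (CR), $\alpha w_h$ differs from the elementwise normal derivative of $p_h$ by the boundary lifting term identified in \cite{CS}. We keep this term, so $\bar u_h$ is the exact minimizer of the discrete problem posed there. No estimate from \cite{CS} is used below.
\end{remark}

Insert the exact state into \eqref{dkkt} and define
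\[
w^\circ=-\alpha^{-1}S_h^*f,\qquad u^\circ=\Pi_hw^\circ .
\]
The state error is equivalent to the error of this single step.

\begin{lemma}\label{lem:cea}
We have $\|\bar y_h-\bar y\|\le\|S_hu^\circ-\bar y\|\lesssim\|\bar y_h-\bar y\|$.
\end{lemma}
\begin{proof}
Let $\xi=\bar y_h-\bar y$, so that $w_h-w^\circ=-\alpha^{-1}S_h^*\xi$. Monotonicity of $\Pi_h$ gives $(S_h(\bar u_h-u^\circ),\xi)\le0$, that is, $\|\xi\|^2\le(S_hu^\circ-\bar y,\xi)$. Since $\Pi_h$ is nonexpansive and $S_h$ is uniformly bounded, we also have $\|S_h(u^\circ-\bar u_h)\|\lesssim\|\xi\|$.
\end{proof}

\section{Auxiliary Results}

We write $F_g=(S_h^*-S^*)g$ for the error of the discrete normal derivative. Thus $w^\circ-w=-F_f/\alpha$. We first test $F_g$ with functions that live on a single scale.

A \emph{bump of width $\ell$ at $x_0\in\Gamma$}, where $h\le\ell\lesssim1$, is a $C^2$ function $v$ of arc length that is supported within arc distance $C\ell$ of $x_0$ and satisfies $|v^{(k)}|\lesssim\ell^{-k}$ for $k=0,1,2$. For (CR) every bump is called \emph{compatible}. For the conforming element, $v$ is compatible if $v-\cI v$ is orthogonal to the linear functions on every boundary edge. In that case $Q_hv=\cI v$.

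\begin{lemma}\label{lem:bump}
Let $v$ be a compatible bump of width $\ell$ at $x_0$, and let $\rho(x)=\ell+|x-x_0|$. Then
\[
|\langle F_g,v\rangle|\lesssim h^2\ell^\theta\,\|\rho^{-1-\theta}\nabla^2z_g\|\qquad\forall\,g\in L_2(\O).
\]
\end{lemma}
\begin{proof}
Put $W=Sv$, $\eta=W-S_hv$ and $\eta_h=I_hW-S_hv$. By compatibility, $\eta_h\in V_h^0$ and $\eta$ is admissible in \eqref{consistency}. The weight $\rho$ is comparable to a constant on each element patch. Define
\[
R_s=\|\rho^s\nabla_h\eta_h\|+h\|\rho^s\nabla^2W\|.
\]

\emph{Step 1: decay of $W$.} By convexity, the harmonic measure of a segment in a side of $\O$ is at most its harmonic measure in the supporting half-plane. Hence $|W|\lesssim\ell/\rho$. For $r\ge C\ell$, multiply $W$ by a cutoff of the annulus $\{r\le\rho\le2r\}$. The product vanishes on $\Gamma$, so \eqref{shift} and Caccioppoli's inequality bound the $L_2$ norm of $\nabla^2W$ on the annulus by $C\ell r^{-2}$. Moreover, $\|W\|_{H^2(\O)}\lesssim\|v\|_{3/2}\lesssim\ell^{-1}$. Summing over dyadic $r$ gives
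\begin{equation}\label{decay}
\|\rho^{1+s}\nabla^2W\|\lesssim\ell^s,\qquad s\in\{0,\theta\}.
\end{equation}

\emph{Step 2: duality.} For $z=z_g$ we have
\[
a_{pw}(z,\eta)=a_{pw}(z-I_hz,\eta)+a_{pw}(W,I_hz-z).
\]
Apply \eqref{consistency} to the pairs $(z,\eta)$ and $(W,I_hz-z)$, and use the local interpolation estimates. This yields
\begin{equation}\label{dual}
|(g,\eta)|\lesssim h\,\|\rho^{-s}\nabla^2z_g\|\,R_s,\qquad0\le s\le2.
\end{equation}
As $\langle F_g,v\rangle=-(g,\eta)$, it remains to prove that $R_{1+\theta}\lesssim h\ell^\theta$.

\emph{Step 3: weighted energy.} Let $s\in\{0,\theta\}$, $X=\|\rho^{1+s}\nabla_h\eta_h\|$ and $Y=\|\rho^s\eta_h\|$. Let $\phi\in V_h^0$ have the nodal values of $\rho^{2+2s}\eta_h$. Scaling on each element gives
\[
\|\rho^{-1-s}(\nabla_h\phi-\rho^{2+2s}\nabla_h\eta_h)\|\lesssim Y.
\]
Since $a_{pw}(\eta_h,\phi)=a_{pw}(I_hW-W,\phi)+a_{pw}(W,\phi)$, estimates \eqref{consistency} and \eqref{decay} give $X^2\lesssim XY+h\ell^s(X+Y)$. Therefore
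\begin{equation}\label{energy}
R_{1+s}\lesssim\|\rho^s\eta_h\|+h\ell^s.
\end{equation}
By \eqref{AN}, $\|\eta_h\|\lesssim h^2/\ell\le h$. Hence $R_1\lesssim h$, and $hR_\theta\le h\ell^{\theta-1}R_1\lesssim h\ell^\theta$.

\emph{Step 4: raising the weight.} Hardy's inequality $\||x-x_0|^{-\theta}\psi\|\lesssim\|\psi\|_{H^\theta(\O)}$, together with \eqref{shift} and \eqref{dual}, now gives
\begin{equation}\label{negative}
|(\psi,\eta)|\lesssim h\ell^\theta\|\psi\|_{H^\theta(\O)}\qquad\forall\,\psi\in H^\theta(\O).
\end{equation}
Let $\tilde\eta$ be the continuous piecewise linear function obtained by averaging $\eta_h$ at the vertices. The usual local estimates for this operation imply
\[
\|\rho^\theta(\tilde\eta-\eta_h)\|+\|\rho^\theta(\tilde\eta-\eta)\|\lesssim hR_\theta\lesssim h\ell^\theta,
\qquad\|\rho^{1+\theta}\nabla\tilde\eta\|\lesssim R_{1+\theta}.
\]
Put $\tilde Y=\|\rho^\theta\tilde\eta\|$ and $\psi=\rho^{2\theta}\tilde\eta$. Complex interpolation between $L_2(\O)$ and $H^1(\O)$, applied to the analytic family $\tau\mapsto e^{(\tau-\theta)^2}\rho^{\tau+\theta}\tilde\eta$, gives
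\[
\|\psi\|_{H^\theta(\O)}\lesssim\tilde Y+R_{1+\theta}\lesssim\tilde Y+h\ell^\theta,
\]
where the last step uses \eqref{energy}. By \eqref{negative},
\[
\tilde Y^2=(\psi,\eta)+(\psi,\tilde\eta-\eta)\lesssim h\ell^\theta(\tilde Y+h\ell^\theta).
\]
So $\tilde Y\lesssim h\ell^\theta$, and \eqref{energy} finishes the proof.
\end{proof}

From now on let $m=(d+h)^{\beta-1}$ on $\Gamma$. This weight satisfies
\begin{equation}\label{m}
1\lesssim m\le h^{\beta-1},\qquad m(x')\le(1+|x-x'|/h)\,m(x),\qquad\|m\|_0\lesssim h^{\min\{0,\beta-1/2\}},
\end{equation}
and $m\lesssim1$ near $\Gamma_*$.

\begin{defi}
A function $F$ on $\Gamma$ \emph{oscillates with size $M$} if $|F|\lesssim Mhm$ and, for every arc $I$ with endpoints $x$ and $x'$,
\[
\Big|\int_IF\,ds\Big|\lesssim Mh^2\log(2+|I|/h)\,\big(m(x)+m(x')\big).
\]
\end{defi}

\begin{theorem}\label{thm:flux}
Let $2/\beta<q\le\infty$ and suppose that $M=h^{-2/q}N_q(g)$ is finite. Then $F_g$ oscillates with size $M$, and
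\begin{equation}\label{interp}
|S^*g-\cI S^*g|+h|(\cI S^*g)'|\lesssim Mhm.
\end{equation}
In particular $w^\circ-w$ oscillates with size $1$. Moreover, $|\bar u-\cI\bar u|+h|(\cI\bar u)'|\lesssim hm$.
\end{theorem}
\begin{proof}
Let $a\ge2$ be so close to $2$ that $1/a-1/q>(1-\beta)/2$. For $r\ge h$, H\"older's inequality gives
\begin{equation}\label{local}
r^{-2/a}\|\nabla^2z_g\|_{L_a(\O\cap\{|x-x_0|\le r\})}\lesssim M(d(x_0)+r)^{\beta-1}.
\end{equation}
With $a>2$, Morrey's inequality shows that $S^*g$ is continuous, vanishes at the corners, and varies by $O(Mhm)$ on each boundary edge. This proves \eqref{interp}. It also proves the assertion on $\bar u$, since $P$ is Lipschitz. With $a=2$, summation over dyadic $r\ge\ell$ in Lemma \ref{lem:bump} gives
\begin{equation}\label{bumpbound}
|\langle F_g,v\rangle|\lesssim Mh^2(d(x_0)+\ell)^{\beta-1}
\end{equation}
for every compatible bump of width $\ell$ at $x_0$.

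Any bump $v$ becomes compatible after adding a sum $b$ of smooth edge bubbles with $|b^{(k)}|\lesssim h^{2-k}\ell^{-2}$, chosen to cancel the moments of $v-\cI v$. In particular, for each $i$ there is a compatible bump $v_i$ of width $h$ such that $v_i-\phi_i$ is orthogonal to $U_h$ and has mean zero on every edge. Then
\[
|\langle F_g,\phi_i\rangle|=|\langle F_g,v_i\rangle+\langle S^*g,v_i-\phi_i\rangle|\lesssim Mh^2m(x_i).
\]
Apply \eqref{mass} to the difference between $S_h^*g$ and the nodal interpolant of $S^*g$ in $U_h$. By \eqref{m},
\[
|F_g|\lesssim Mhm\sum_{k\ge0}(1+k)2^{-k}\lesssim Mhm.
\]
It follows that $|\langle F_g,b\rangle|\lesssim Mh^3\ell^{-1}(d(x_0)+\ell)^{\beta-1}$. Hence \eqref{bumpbound} holds for all bumps.

Finally, a Whitney partition of an arc $I$ writes $1_I$ as a sum of $O(\log(2+|I|/h))$ bumps and a bounded remainder supported within $Ch$ of the endpoints. A bump of width $\ell$ in this sum is centred at a point $x_0$ within $C\ell$ of an endpoint $x$. Thus $d(x)+h\lesssim d(x_0)+\ell$. Use \eqref{bumpbound} for the bumps and the pointwise bound for the remainder.
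\end{proof}

\begin{lemma}\label{lem:product}
Let $F$ oscillate with size $M$. For Lipschitz $v$ and $h\le\ell\lesssim1$,
\begin{equation}\label{byparts}
|\langle F,v\rangle|\lesssim Mh^2\log(2+\ell/h)\int_\Gamma m\,\big(|v'|+\ell^{-1}|v|\big)\,ds.
\end{equation}
If $\chi$ is Lipschitz, $|\chi|\le1$, and $\chi'=0$ outside $\Gamma_*$, then
\begin{equation}\label{product}
\|\chi F\|_{-1/2}\lesssim M\big(h^{3/2}\|m\|_0+h^2|\log h|^2\|\chi'\|_{L_1(\Gamma)}\big).
\end{equation}
\end{lemma}
\begin{proof}
Take a partition of unity at scale $\ell$. On each supporting arc use the primitive of $F$ that vanishes where $m$ is smallest. This primitive is bounded by $CMh^2\log(2+\ell/h)\,m$. Integration by parts gives \eqref{byparts}.

Let $\|\varphi\|_{1/2}\le1$ and $\ell_k=2^kh$. Split the Fourier series as $\varphi=\varphi_0+\sum_{k=1}^K\varphi_k$, with $\ell_K\asymp1$. Here $\varphi_0$ contains the frequencies above $1/h$, $\varphi_k$ those comparable to $1/\ell_k$, and $\varphi_K$ also all lower ones. Then $\|\varphi_0\|_0\lesssim h^{1/2}$, and for $k\ge1$,
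\[
\|\varphi_k'\|_0+\ell_k^{-1}\|\varphi_k\|_0\lesssim\ell_k^{-1/2},\qquad\|\varphi_k\|_{L_\infty(\Gamma)}\lesssim1.
\]
Use the pointwise bound on $F$ for $\chi\varphi_0$, and \eqref{byparts} with $\ell=\ell_k$ for $\chi\varphi_k$. We obtain
\[
|\langle\chi F,\varphi\rangle|\lesssim Mh^{3/2}\|m\|_0+Mh^2\sum_{k=1}^Kk\,\big(2^{-k/2}h^{-1/2}\|m\|_0+\|\chi'\|_{L_1(\Gamma)}\big),
\]
which gives \eqref{product}.
\end{proof}

Next we linearize the projection. For small $t>0$ let $\chi_t=X_t(w)$, where the continuous function $X_t$ equals $1$ on $[u_a+t,u_b-t]$, vanishes outside $[u_a-t,u_b+t]$, and is affine on the two remaining intervals. Then
\begin{equation}\label{chi}
|\chi_t'|=(2t)^{-1}|w'|\,1_{\Sigma_t}\quad\text{almost everywhere}.
\end{equation}

\begin{lemma}\label{lem:projection}
Let $0<t\le h$, and let $v_h\in U_h$ satisfy $|v_h-w|\lesssim hm$. Then $|\Pi_hv_h-P(v_h)|\lesssim h$, and
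\[
\Pi_hv_h-\bar u=\chi_t(v_h-w)+r
\]
with $|r|\lesssim h$, $\|r\|_{L_1(\Gamma)}\lesssim h|\Sigma_{Ch}|$ and $\|r\|_{-1/2}\lesssim h\,\Theta(Ch)$.
\end{lemma}
\begin{proof}
The difference $v_h-w$ tends to zero uniformly and is $O(h)$ near $\Gamma_*$. Therefore $P(v_h)-P(w)-\chi_t(v_h-w)$ is $O(h)$ and vanishes outside $\Sigma_{Ch}$. By \eqref{monotone}, this settles (CR) and (VD).

For (P1), let $\mathbf v$ and $\mathbf u$ be the nodal vectors of $v_h$ and $\Pi_hv_h$. The variational inequality for $\Pi_h$ is equivalent to $\mathbf u=P(\mathbf v+B(\mathbf v-\mathbf u))$. Put
\[
\mathbf r=P\big(\mathbf v+B(\mathbf v-P\mathbf v)\big)-P\mathbf v.
\]
If $v_h$ takes neither of the values $u_a$, $u_b$ on the support of $\phi_i$, then $\mathbf r_i=0$. Otherwise $x_i\in\Sigma_{Ch}$ and $|\mathbf r_i|\lesssim h$. From $|\mathbf u-P\mathbf v|\le|\mathbf r|+B|\mathbf u-P\mathbf v|$ we get $|\mathbf u-P\mathbf v|\le\sum_kB^k|\mathbf r|$. Also, $\cI P(v_h)-P(v_h)$ is $O(h)$ and supported in $\Sigma_{Ch}$. With distance measured along $\Gamma$, it follows that
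\[
|\Pi_hv_h-P(v_h)|\lesssim h\,2^{-\dist(\cdot,\Sigma_{Ch})/h}.
\]
The $h$-neighbourhood of $\Sigma_{Ch}$ lies in some $\Sigma_{C'h}$. So the right-hand side is at most $Ch$ times the convolution of $1_{\Sigma_{C'h}}$ with the kernel $h^{-1}2^{-|s|/h}$. This convolution is uniformly bounded on $L_1(\Gamma)$ and on $H^{-1/2}(\Gamma)$, and \eqref{monotone} completes the proof.
\end{proof}

\section{Error Estimates for the Optimal State}

The standing assumptions remain in force: $\O$ is a convex polygon, $u_a<0<u_b$, $y_d$ is H\"older continuous, and the meshes are shape regular and quasi-uniform.

\begin{theorem}\label{thm:L2}
Let $\Theta$ and $\sigma$ be given by \eqref{Sigma} and \eqref{sigma}. For each of the methods (CR), (P1) and (VD), and for small $h$,
\[
\|\bar y-\bar y_h\|\lesssim h^\sigma+h\,\Theta(Ch).
\]
The error is thus always $O(h)$. It is $o(h)$ if $|\Sigma_0|=0$, and it is $O(h^\sigma)$ if $|\Sigma_t|\lesssim t^\kappa$ for some $\kappa>1/2$.
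\end{theorem}
\begin{proof}
Choose $\beta>1/2$ if $\omega<2\pi/3$, and $\beta=\sigma-1$ otherwise. By \eqref{m}, $h^{3/2}\|m\|_0\lesssim h^\sigma$. Theorem \ref{thm:flux} and Lemma \ref{lem:projection} give
\[
u^\circ-\bar u=\chi_h(w^\circ-w)+r,\qquad\|r\|_{-1/2}\lesssim h\,\Theta(Ch),\qquad|u^\circ-\cI\bar u|\lesssim hm.
\]
By Lemma \ref{lem:basic},
\begin{equation}\label{step}
\|(S_h-S)u^\circ\|\lesssim h^{1/2}\|u^\circ-\cI\bar u\|_0+h^{3/2}\|\cI\bar u\|_1\lesssim h^\sigma.
\end{equation}
Combining Lemma \ref{lem:cea}, \eqref{Sbounds} and \eqref{product}, we find
\[
\|\bar y-\bar y_h\|\lesssim h^\sigma+\|u^\circ-\bar u\|_{-1/2}
\lesssim h^\sigma+h\,\Theta(Ch)+h^2|\log h|^2\|\chi_h'\|_{L_1(\Gamma)}.
\]
Use \eqref{chi} and \eqref{variation} with $\tau=|\log h|^{-2}$. The last term is then bounded by a constant times
\[
h|\Sigma_h|+h^2|\log h|^{2+2/\gamma}\lesssim h\,\Theta(h)+h^\sigma.
\]
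This proves the estimate. The remaining statements follow from \eqref{indicator}.
\end{proof}

\begin{theorem}\label{thm:L1}
Suppose that $|\Sigma_t|\lesssim t^\kappa$ for some $0<\kappa\le1$. For each of the three methods, every $s<\min\{1+\kappa,2\lambda-1\}$ and small $h$,
\[
\|\bar y-\bar y_h\|_{L_1(\O)}+\|p-p_h\|\lesssim h^s.
\]
\end{theorem}
\begin{proof}
Choose $\beta$ with $1+2\beta>s$. Write $\xi=\bar y_h-\bar y$ and $\chi=\chi_h$. Below, $\varepsilon>0$ is arbitrarily small and may change from line to line.

Theorem \ref{thm:L2} gives $\|\xi\|\lesssim h^{1+\delta}$ for some $\delta>0$. By Lemma \ref{lem:basic}, $|w_h-w^\circ|\lesssim h$. Hence Lemma \ref{lem:projection} applies to $w_h$, and
\begin{equation}\label{linearized}
\bar u_h-\bar u=-\alpha^{-1}\chi(F_f+S_h^*\xi)+r,\qquad\|r\|_{L_1(\Gamma)}\lesssim h^{1+\kappa},\qquad|\bar u_h-\cI\bar u|\lesssim hm.
\end{equation}

Let $|g|\le1$. Define the dual solution $G$ by
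\[
G+\alpha^{-1}S(\chi S^*G)=g,\qquad\varphi=S^*G.
\]
The operator $S\chi S^*$ is symmetric and nonnegative, so $G$ exists and $\|G\|\le\|g\|$. Then $\varphi$ is bounded in $H^{1/2}(\Gamma)\subset L_{q_0}(\Gamma)$. By interpolation, $S$ maps $L_{q_0}(\Gamma)$ into $L_{q_0}(\O)$, so $G$ is bounded in $L_{q_0}(\O)$. Now \eqref{shift} gives $|\varphi|\lesssim1$, and hence $|G|\lesssim1$. By Lemma \ref{lem:weighted}, Theorem \ref{thm:flux} applies to $G$ with $M\lesssim h^{-\varepsilon}$.

Insert $\xi=(S_h-S)\bar u_h+S(\bar u_h-\bar u)$ and \eqref{linearized} into the first term of $(g,\xi)=(G,\xi)+\alpha^{-1}\langle\chi\varphi,S^*\xi\rangle$. This gives
\begin{equation}\label{identity}
(g,\xi)=\langle F_G,\bar u_h\rangle+\langle\varphi,r\rangle-\alpha^{-1}\langle F_f,\chi\varphi\rangle-\alpha^{-1}\big((S_h-S)(\chi\varphi),\xi\big).
\end{equation}
The second term is $O(h^{1+\kappa})$. For the others, split
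\[
\bar u_h=\cI\bar u+(\bar u_h-\cI\bar u),\qquad\chi\varphi=\chi\,\cI\varphi+\chi(\varphi-\cI\varphi).
\]
By \eqref{chi}, $\|\chi'\|_{L_1(\Gamma)}\lesssim h^{\kappa-1}$ and $\|\chi'\|_0\lesssim h^{\kappa/2-1}$. Apply \eqref{byparts} with $\ell\asymp1$ to the first part of each splitting, and the pointwise bounds of Theorem \ref{thm:flux} to the second. We get
\[
|\langle F_G,\bar u_h\rangle|+|\langle F_f,\chi\varphi\rangle|\lesssim h^{2-\varepsilon}\big(\|m\|_0^2+h^{\kappa-1}\big)\lesssim h^s.
\]
The same splitting and Lemma \ref{lem:basic} give
\[
\|(S_h-S)(\chi\varphi)\|\lesssim h^{3/2-\varepsilon}\|m\|_0+h^{(1+\kappa)/2}\lesssim h^\kappa.
\]
Since $\|\xi\|\lesssim h$, the last term of \eqref{identity} is $O(h^{1+\kappa})$. Taking $g=\operatorname{sign}\xi$ proves the bound on $\xi$.

Finally, $p_h$ is the finite element approximation of $p+z_\xi$. Therefore
\[
\|p-p_h\|\lesssim h^2+\|z_\xi\|\lesssim h^2+\|\xi\|_{L_1(\O)},
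\]
where the last step follows by duality from \eqref{shift} and $H^2(\O)\subset L_\infty(\O)$.
\end{proof}

Combining these results with Theorem \ref{thm:generic} gives the generic rates.

\begin{corollary}
Let $\omega<2\pi/3$ and $0<\gamma<\min\{1,\lambda-1\}$. There is an open and dense set of targets in $C^{0,\gamma}(\bar\O)$ for which all three methods satisfy
\[
\|\bar y-\bar y_h\|\lesssim h^{3/2},\qquad\|\bar y-\bar y_h\|_{L_1(\O)}+\|p-p_h\|\lesssim h^{2-\varepsilon}
\]
for every $\varepsilon>0$, on every shape regular quasi-uniform family of meshes.
\end{corollary}

\section{Sharpness of the Error Estimate}

The lower bound uses discrete harmonic functions with small support. They force $w^\circ$ to vary by order $h$ between nearby nodes wherever $f\ne0$ on $\Gamma$.

\begin{defi}
A family of meshes has \emph{property (L)} for a given method if $\Gamma$ is partitioned into arcs $I$ of length $\lesssim h$, each a union of boundary edges, with the following property. For every arc $I$ whose closure contains no corner, there is $v_I\in U_h$ that vanishes outside $I$, such that $\zeta_I=S_hv_I$ is supported within distance $Ch$ of $I$ and
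\[
|v_I|\le1,\qquad\int_\Gamma v_I\,ds=0,\qquad|\zeta_I|\lesssim1,\qquad\int_\O\zeta_I\,dx\gtrsim h^2.
\]
\end{defi}

\begin{lemma}\label{lem:mesh}
For each method, every shape regular quasi-uniform family can be turned into one with property (L) by cutting each triangle that has exactly one boundary edge into at most six triangles. The new family is again shape regular and quasi-uniform.
\end{lemma}
\begin{proof}
The arcs are the boundary edges of the original mesh. Consider a triangle with its boundary edge on $\{x_2=0\}$ and its apex in $\{x_2>0\}$. We construct a discrete harmonic function $\zeta$ supported in it. The bound $|\zeta|\lesssim1$ will follow from shape regularity, and a fixed multiple of $\zeta$ serves as $\zeta_I$.

\emph{The Crouzeix-Raviart element.} Place the apex at $(0,H)$. Trisect the base at $a_0<a_1<a_2<a_3$ and join the new vertices to the apex. Let $\psi$ be the continuous hat function at $a_2$ minus the one at $a_1$, and let $\Psi$ be its trace. Then $\int\Psi=0$ and $\int a\Psi(a)\,da=(a_1-a_0)^2$. On the triangle whose base contains $(a,0)$ we have $\nabla\psi=(\Psi',(a\Psi'-\Psi)/H)$. Put
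\[
Y(a)=\frac1{2H}\int_{a_0}^a\big(b\Psi'(b)-\Psi(b)\big)\,db,
\]
so that $Y(a_0)=Y(a_3)=0$. Define $\zeta$ on the three triangles by
\[
\nabla_h\zeta=(\partial_2\psi,-\partial_1\psi),\qquad\zeta(a/2,H/2)=Y(a),
\]
and extend it by zero. Then $\zeta\in V_h$. Its gradient is piecewise constant and has continuous normal components, so $a_{pw}(\zeta,\cdot)$ vanishes on $V_h^0$. The trace $\zeta(a,0)=(aY)'+H\Psi'/2$ has integral zero. The edge midpoint rule gives
\[
\int_\O\zeta\,dx=\frac H3\int Y\,da=\frac12\int a\Psi\,da=\frac12(a_1-a_0)^2.
\]

\emph{The conforming element.} Place the midpoint of the base at the origin $O$. Call the left and right endpoints $X_-$ and $X_+$, and the apex $A=(A_1,A_2)$. Let $D=(D_1,D_2)$ be the barycentre of the triangle $X_-OA$. Join $A$ to $O$ and $X_+/2$, and join $D$ to $X_-$, $X_-/2$, $O$ and $A$. The triangle $T=ODA$ has area $|T|=(A_1D_2-A_2D_1)/2$.

Let $\zeta(O)=1$, and let $\zeta$ vanish at all other vertices except $X_\pm/2$. The two free values let us prescribe the integrals $k_\pm$ of $\zeta$ over the segments $OX_\pm$. Among the hat functions of interior vertices, only those of $D$ and $A$ can interact with $\zeta$. Denoting them by $\psi_D$ and $\psi_A$, we compute
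\[
a_{pw}(\zeta,\psi_D)=-\frac{2k_-+D_1}{2D_2}-\frac{(A-D)\cdot A}{4|T|},\qquad
a_{pw}(\zeta,\psi_A)=-\frac{2k_+-A_1}{2A_2}+\frac{(A-D)\cdot D}{4|T|}.
\]
Both vanish for $k_+=-k_-=(D_2|A|^2-A_2|D|^2)/(4|T|)$. The trace of $\zeta$ then has integral zero, and
\[
\int_\O\zeta\,dx=\frac{D_2k_-+A_2k_++|T|}3=\frac{A_2D_2|A-D|^2}{12|T|}\gtrsim h^2.
\]

Both subdivisions are affine images of fixed patterns and leave the interior edges of the original mesh intact. This gives the last assertion.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $y_d$ be Lipschitz, with $y_d\ne\bar u$ at every point of $\Sigma_0$. Consider any of the three methods on shape regular quasi-uniform meshes with property (L). There is $c>0$ such that, for every $s<\min\{3/2,\lambda\}$ and small $h$,
\[
\|\bar y-\bar y_h\|\ge c\,h\,\Theta(ch)-Ch^s.
\]
Consequently, for such a target, the error is $o(h)$ on all shape regular quasi-uniform families if and only if $|\Sigma_0|=0$.
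\end{theorem}
\begin{proof}
Choose $\sigma>s$ in \eqref{sigma}, and $\beta$ as in the proof of Theorem \ref{thm:L2}. We treat $\Sigma_t^+=\{|w-u_b|\le t\}$; the part of $\Sigma_t$ that belongs to $u_a$ is handled symmetrically.

\emph{Step 1: a nonnegative multiplier.} Put $\nu=w^\circ-u^\circ$. By Lemma \ref{lem:projection}, $\nu$ differs by $O(h)$ from the Lipschitz function $w-P(w)$. For (CR) and (VD) let $\hat\nu=\nu$. For (P1) let
\[
\hat\nu=\sum_i\hat\nu_i\phi_i,\qquad\hat\nu_i=\langle\nu,\phi_i\rangle/\langle1,\phi_i\rangle.
\]
In the latter case $\nu-\hat\nu=\sum_i(\nu-\hat\nu_i)\phi_i$ is a sum of locally supported terms of size $O(h)$ and integral zero. So in all cases
\[
F_1=u^\circ+\hat\nu-w=(w^\circ-w)+(\hat\nu-\nu)
\]
oscillates with size $1$. Near $\Gamma_+=\{w\ge u_b/4\}$ we have $u^\circ>u_a$ for small $h$. The variational inequality for $\Pi_h$ therefore gives $\hat\nu\ge0$ there. Put $Z=\hat\nu+(u_b-u^\circ)$.

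\emph{Step 2: the local means of $Z$.} Let $I$ be an arc of the partition that meets $\Sigma_h^+$. On $I$ we have $0\le Z\lesssim h$. The function $f$ is continuous and does not vanish on $\Sigma_0$. Thus property (L) yields
\[
h^2\lesssim\alpha^{-1}|(f,\zeta_I)|=|\langle w^\circ-u_b,v_I\rangle|
\le|\langle\nu,v_I\rangle|+\int_I(u_b-u^\circ)\,ds\le\int_IZ\,ds.
\]
For (P1), the last step follows by expanding $v_I$ in the basis $\phi_i$. Hence the mean $Z_I$ of $Z$ over $I$ is at least $c_0h$, with a fixed $c_0\in(0,1]$. Let $F_2=Z-Z_I$ on these arcs and $F_2=0$ elsewhere. Then $F_2$ also oscillates with size $1$.

\emph{Step 3: the bias has one sign.} Let $t=c_0h/2$, $\chi=\chi_t$ and $\mu=\min\{\chi,1-\chi\}$. The function $\mu$ vanishes outside $\Sigma_t$ and is at least $1/4$ on $\Sigma_{t/2}$. Distinguishing the cases $w\le u_b$ and $w>u_b$, we find on $\Gamma_+$ that
\[
\bar u-u^\circ+\chi F_1=\chi\hat\nu+(1-\chi)(u_b-u^\circ)-\mu|w-u_b|\ge\mu(Z-t).
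\]
By Step 2 it follows that
\begin{equation}\label{bias}
\bar u-u^\circ+\chi F_1-\mu F_2\ge\frac{c_0h}8\,1_{\Sigma^+_{t/2}}\qquad\text{on }\Gamma_+.
\end{equation}

\emph{Step 4: conclusion.} Fix a nonnegative Lipschitz function $\vartheta$ that is supported in $\Gamma_+$ and equals $1$ on $\{w\ge u_b/2\}$. Test \eqref{bias} with $\vartheta|\varphi|$, where $\|\varphi\|_{1/2}\le1$. By \eqref{Slower},
\[
h\,\|1_{\Sigma^+_{t/2}}\|_{-1/2}\lesssim\|S(\bar u-u^\circ)\|+\|\chi F_1\|_{-1/2}+\|\mu F_2\|_{-1/2}.
\]
By Lemma \ref{lem:cea} and \eqref{step}, the first term is $\lesssim\|\bar y-\bar y_h\|+h^\sigma$. Since $y_d$ is Lipschitz, \eqref{variation} holds for every $\gamma<1$. With $\tau=h^{1/2}$ it gives
\[
\|\mu'\|_{L_1(\Gamma)}=\|\chi'\|_{L_1(\Gamma)}\lesssim h^{-1/(2\gamma)}.
\]
For $\gamma$ close to $1$, \eqref{product} now bounds the other two terms by $Ch^s$. Adding the estimate for $u_a$ proves the lower bound. The last assertion follows from this bound, \eqref{indicator}, Theorem \ref{thm:L2} and Lemma \ref{lem:mesh}.
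\end{proof}

\begin{corollary}
Let $\O$ be a rectangle, and consider any of the three methods on shape regular quasi-uniform meshes with property (L). Each of the following occurs for some $y_d\in C^\infty(\bar\O)$:
\begin{itemize}
\item[(a)] $\|\bar y-\bar y_h\|\asymp h$;
\item[(b)] $\|\bar y-\bar y_h\|\asymp h^{1+1/k}|\log h|^{1/2}$, for any prescribed even $k\ge4$;
\item[(c)] $\|\bar y-\bar y_h\|\asymp h^{3/2}$.
\end{itemize}
\end{corollary}
\begin{proof}
Let the bottom side lie on $\{x_2=0\}$ and contain the origin in its interior. Take a smooth $w$ with $0\le w\le u_b$, compactly supported in this open side. Let $\vartheta$ be a smooth cutoff that equals $1$ near $0$ and vanishes near the top side. Put
\[
p=-\alpha\,w(x_1)\vartheta(x_2)(x_2+x_2^2),\qquad y_d=Sw+\Delta p.
\]
Odd reflection at the corners shows that $y_d\in C^\infty(\bar\O)$. System \eqref{kkt} holds with $\bar u=w$, and $f=2\alpha w$ on the bottom side. So Theorems \ref{thm:L2} and \ref{thm:lower} both apply.

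For (a), let $w=u_b$ on an interval. For (b), let $w=u_b-x_1^k$ near the origin and $w<u_b$ at all other points. Then $\Sigma_t$ is an interval of length $2t^{1/k}$ for small $t$, and $\Theta(t)\asymp t^{1/k}|\log t|^{1/2}$.

For (c), let $w<u_b$ everywhere, and let $w$ be a positive constant on an interval $I_0$. Theorem \ref{thm:L2} gives the upper bound. By Theorem \ref{thm:flux} and Lemma \ref{lem:basic}, $w_h\to w$ uniformly, so $\bar u_h=w_h$. For every arc $I\subset I_0$ of the partition,
\[
|\langle\bar u_h-\bar u,v_I\rangle|=\alpha^{-1}|(f+\bar y_h-\bar y,\zeta_I)|\gtrsim h^2.
\]
Thus the $L_2$ norm of $\bar u_h-\bar u$ over these arcs is $\gtrsim h$. There the nodal values of $\bar u_h-\bar u$ are those of $\bar y_h-I_h\bar y$. Scaling gives $\|\bar y_h-I_h\bar y\|\gtrsim h^{3/2}$, while $\|\bar y-I_h\bar y\|\lesssim h^2$.
\end{proof}

\begin{remark}
In (a) the optimal pair is smooth and also solves the unconstrained problem. Raising $u_b$ by any fixed amount leaves this pair unchanged and puts the problem in case (c). So a constraint that has no effect on the exact solution can lower the order of the discrete state from $3/2$ to $1$.
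\end{remark}

\end{document}
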